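\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,a4wide,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cb}[1]{\left\{#1\right\}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\smz}{\!\setminus\!\{0\}}
\newcommand{\dir}{^{\rm dir}}
\newcommand{\poi}{^{\rm poi}}

\title{Cone projections of small dimension and linear vector optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By a theorem of L\"ohne, a linear vector optimization problem with $q$ objectives can be solved by projecting a polyhedral cone into $\R^{q+1}$. We show that the dimension needed is governed by the dimension $k$ of the set of minimal points rather than by $q$. If the ordering cone is given by $r$ inequalities, then $\binom{r-1}{k}$ cone projections into $\R^{k+2}$ yield a solution. Each projected cone needs at most $k+1$ more generators than a smallest solution has elements. No boundedness or nondegeneracy is assumed. Consequently, problems with bounded $k$ can be solved in time polynomial in the sizes of the input and of a smallest solution, for any number of objectives and without knowing $k$. Among reductions to subproblems with the same feasible set, the dimension $k+2$ and the order $r^k$ are optimal. Under the Strong Exponential Time Hypothesis, no algorithm improves the exponent of $r$ by more than an additive constant.
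\end{abstract}

\section{Problem formulation and overview}

Given $A\in\R^{m\times n}$, $b\in\R^m$, $P\in\R^{q\times n}$ and a matrix $Z\in\R^{q\times r}$ of rank $q$, we study the problem
\begin{equation}\label{VLP}
\tag{VLP} \text{min}_C\; Px \quad\text{s.t.}\quad Ax\geq b,
\end{equation}
where $C:=\{y\in\R^q:\ Z^Ty\geq 0\}$. The cone $C$ is pointed. It may have empty interior or be $\{0\}$. We suppose that $S:=\{x:\ Ax\geq b\}\neq\emptyset$, we write $Y:=P[S]$, and we call $\P:=Y+C$ the {\em upper image}. A point $x\in S$ is a {\em minimizer} if $Px$ is $C$-minimal in $Y$. A direction $x\in(0_+S)\smz$ is a {\em minimizer} if $Px$ is $C$-minimal in $P[0_+S]$. As in \cite{Loehne11,LW16}, a {\em solution} to \eqref{VLP} consists of a finite set $S\poi\neq\emptyset$ of points and a finite set $S\dir$ of directions, all of them minimizers, such that
\begin{equation}\label{eq_inf}
\conv P[S\poi]+\cone P[S\dir]+C=\P.
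\end{equation}
The {\em cone projection problem} with data $G$, $H$ is to
\begin{equation}\label{P}
\tag{P} \text{compute } K=\cb{y\in\R^p:\ \exists x:\ Gx+Hy\geq 0}.
\end{equation}
A {\em solution} to \eqref{P} is a finite set of pairs $(x,y)$ with $Gx+Hy\geq0$ whose $y$-components generate $K$. In both concepts a line is represented by two opposite directions, compare \cite[Remark 2.5]{Loehne14}.

L\"ohne \cite[Theorem 2.7]{Loehne14} obtains a solution to \eqref{VLP}, whenever there is one, from the extreme directions and the lineality space of a projected cone in $\R^{q+1}$, namely the closed cone generated by $\P\times\{1\}$. L\"ohne and Wei{\ss}ing \cite{LW16} work with arbitrary generators of $\P$ and reduce \eqref{VLP} to a problem with $q+1$ objectives and the standard ordering cone. In both cases the dimension grows with $q$. Moreover, the projected set can be much more complicated than the solution. For $P=\Id$, $S=\{0\}$ and $C=\{y:\ |y_i|\leq y_q \text{ for } i<q\}$, a single point solves \eqref{VLP}, while the cone of \cite{Loehne14} has $2^{q-1}+1$ extreme rays.

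Let $M$ be the set of $C$-minimal points of $Y$, which is a finite union of polyhedra. If $M\neq\emptyset$, we measure the problem by
\[
k:=\dim M \qquad\text{and}\qquad v:=\min\cb{|S\poi|+|S\dir|:\ (S\poi,S\dir)\text{ solves \eqref{VLP}}}.
\]
One has $k\leq q-1$ unless $C=\{0\}$, and $k$ can be far smaller. For instance, minimizing $q$ convex piecewise linear functions of $d$ variables leads to a problem \eqref{VLP} with $k\leq d$, although $P$ has rank $q$. Section~\ref{sec_low} contains problems where $k=1$ and $M$ spans $\R^q$. Our results are the following.
\begin{itemize}
\item A solution to \eqref{VLP} is obtained from $\binom{r-1}{k}$ cone projections into $\R^{k+2}$, and each projected cone is generated by at most $v+k+1$ vectors (Theorem~\ref{th_main}). The dual cone projection problem of \cite{Loehne14} has a similar decomposition (Theorem~\ref{th_dual}).
\item For rational data of size $\ell$, a solution can be computed in time $f(k)\,r^k\,v^{k/2}\,(v+\ell)^{c}$, where $c$ is an absolute constant. The algorithm finds $k$ by itself (Theorem~\ref{th_alg}).
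\item For subproblems over the same feasible set, neither the dimension nor the order $r^k$ can be lowered (Theorem~\ref{th_low}). Under the Strong Exponential Time Hypothesis, no algorithm achieves time $O(r^{k+1-\gamma})$ with $\gamma>0$, even if $v\leq k+1$ (Theorem~\ref{th_seth}).
\end{itemize}
If $k=q-1$, the dimension is that of \cite{Loehne14}. In this case only the bound on the number of generators is gained, at the price of several projections when $r>q$.

The closest algorithmic results are those of B\"okler and Mutzel \cite{BM15} and of Eppstein and L\"offler \cite{EL13}. The former obtain output-polynomial time for {\em fixed} $q$, $C=\R^q_+$ and objectives that are bounded below. The latter show that a polyhedron given by $m$ inequalities, whose bounded faces have dimension at most $k$, has $O(m^k)$ vertices, and they list these in polynomial time for fixed $k$. This is the special case $P=\Id$, $C=0_+S$ of \eqref{VLP}. The same special case shows that without a bound on $k$ there is no output-polynomial algorithm unless $\mathrm{P}=\mathrm{NP}$ \cite{KBBEG08}. The counting argument of \cite{EL13} does not extend to projections, because $v$ can be exponential in $m$ already for $k=1$ \cite{Murty80}.

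The idea of treating a few objectives at a time is classical. For convex problems in $n$ variables, Helly-type arguments lead to subproblems with $n+1$ objectives \cite{Ward89,EN02}, and for smooth problems the rank of the Jacobian plays a similar role \cite{GPD19}. Here the relevant number is $k$, and we need more than a covering of the set of minimizers: arbitrary finite solutions of the subproblems have to combine to a solution of \eqref{VLP}. Simply deleting objectives does not achieve this, as an example in Section~\ref{sec_red} shows.

We use the following notation. A point $y\in B$ is {\em $C$-minimal} in $B$ if $y\notin B+C\smz$. We write $\cone B$ for the convex conic hull (with $\cone\emptyset=\{0\}$), $\ri B$ for the relative interior, $0_+B$ for the recession cone and $K^\circ$ for the polar cone. For a nonempty polyhedron $F$ let $V(F):=\Span(F-F)$. We set $C^\#:=\{w:\ w^Tc>0 \text{ for all } c\in C\smz\}$. The set of points where $w^Ty$ attains its minimum on $Y$ is $Y(w)$; it is empty if $w^Ty$ is unbounded below. A {\em $C$-minimal face} is a nonempty face of $Y$ contained in $M$. Finally, $[r]:=\{1,\dots,r\}$, $\one$ is the all-one vector, $\lambda>0$ is meant componentwise, $I(\lambda)$ is the support of $\lambda$, and $W_J$ consists of the columns of a matrix $W$ with index in $J$.

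\section{Reduction to cones of small dimension}\label{sec_red}

We begin with three standard facts. The first one goes back to Isermann \cite{Isermann74}. Observe that $Y(w)\subseteq M$ for $w\in C^\#$, and that $Z\lambda\in C^\#$ for $\lambda>0$.

\begin{proposition}\label{p_std}
\begin{enumerate}[(i)]
\item Every point of $M$, and every $C$-minimal face, lies in $Y(Z\lambda)$ for some $\lambda>0$. In particular, $M$ is the union of the $C$-minimal faces.
\item If $M\neq\emptyset$, then $\P=M+C$.
\item If $F=Y(w)\neq\emptyset$ and $u\in V(F)^\perp$, then $Y(w+\theta u)=F$ for all $\theta$ close to $0$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) A point $\bar y\in M$ is the only feasible point of the linear program $\min\{\one^TZ^Ty:\ y\in Y,\ Z^Ty\leq Z^T\bar y\}$. By duality, $\bar y\in Y(Z(\one+\mu))$ for some $\mu\geq0$. For a $C$-minimal face, apply this to one of its relative interior points.

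(ii) By (i), some $w\in C^\#$ is bounded below on $Y$. For $y\in Y$, it attains its minimum on the polyhedron $Y\cap(y-C)$, and it does so at a point of $M$.

(iii) Generate $Y$ by finitely many points and directions, and fix $\bar y\in F$. The points $y\notin F$ and the directions $d\notin 0_+F$ among them satisfy $w^T(y-\bar y)>0$ and $w^Td>0$. These inequalities persist for $w+\theta u$ if $|\theta|$ is small. For the other generators, the corresponding expressions vanish for both $w$ and $u$.
\end{proof}

For a matrix $U\in\R^{p\times q}$ and a pointed polyhedral convex cone $D\subseteq\R^p$, let
\[
K(U,D):=\cb{(y,t)\in\R^{p+1}:\ \exists x:\ Ax\geq tb,\ t\geq 0,\ y-UPx\in D}.
\]
Computing this cone is a problem of type \eqref{P}, and we write the elements of a solution as $(x,y,t)$. The cone used in \cite{Loehne14} is $K(\Id,C)$. The section of $K(U,D)$ at $t=1$ is $U[Y]+D$. We will use that a closed convex cone in the halfspace $t\geq0$ is determined by its section at $t=1$, provided this section is nonempty.

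We call $(U,D)$ a {\em subproblem} if $U[C\smz]\subseteq D\smz$. It stands for the problem to minimize $UPx$ over $S$ with respect to $D$. A subproblem {\em resolves} a face $F$ of $Y$ if there is $\lambda\in D^\#$ such that $F\subseteq Y(U^T\lambda)$ and $U$ is injective on $Y(U^T\lambda)$.

Suppose that finitely many subproblems are given, together with a solution of each associated cone projection problem. Let $X$ collect those elements $(x,y,t)$ of these solutions for which $(y,t)$ is nonzero and $(D\times\{0\})$-minimal in the respective cone $K(U,D)$. Put
\begin{equation}\label{eq_sol}
S\poi:=\cb{x/t:\ (x,y,t)\in X,\ t>0},\qquad S\dir:=\cb{x:\ (x,y,0)\in X}.
\end{equation}

\begin{proposition}\label{p_lift}
The sets in \eqref{eq_sol} consist of minimizers for \eqref{VLP}. If $M\neq\emptyset$ and every $C$-minimal face is resolved by one of the subproblems, then they form a solution to \eqref{VLP}.
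\end{proposition}
\begin{proof}
Let $(x,y,t)\in X$ stem from $K=K(U,D)$. Since $(UPx,t)\in K$ and $y-UPx\in D$, minimality gives $y=UPx$. In particular, $x\neq0$ if $t=0$. If there were $x'$ with $Ax'\geq tb$ and $Px-Px'\in C\smz$, then $(UPx',t)\in K$ and $y-UPx'\in D\smz$, which is impossible. This proves the first claim for points and for directions.

Let $z\in M$. Take a $C$-minimal face containing $z$ and a subproblem $(U,D)$ that resolves it by means of $\lambda\in D^\#$. Put $w:=U^T\lambda$ and $\gamma:=w^Tz=\min_{y\in Y}w^Ty$. If $Ax\geq tb$ and $t\geq0$, then $w^TPx\geq\gamma t$; for $t=0$ this holds because $w$ is bounded below on $Y$. Therefore
\[
\varphi(y,t):=\lambda^Ty-\gamma t=\lambda^T(y-UPx)+(w^TPx-\gamma t)\geq0
\]
on $K=K(U,D)$. As $\lambda\in D^\#$, every zero of $\varphi$ in $K$ is $(D\times\{0\})$-minimal in $K$.

The vector $(Uz,1)$ is such a zero. Write $(Uz,1)=\sum_i\alpha_i(y^i,t_i)$, where $\alpha_i>0$ and the $(x^i,y^i,t_i)$ are elements of the given solution with $(y^i,t_i)\neq0$. Then $\varphi(y^i,t_i)=0$, so these elements belong to $X$, and $y^i=UPx^i$. For $\bar x:=\sum_i\alpha_ix^i$ we get $\bar x\in S$ and $UP\bar x=Uz$. Hence $P\bar x\in Y(w)$, and injectivity yields $P\bar x=z$. Because $\sum_i\alpha_it_i=1$, it follows that
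\[
M\subseteq\conv P[S\poi]+\cone P[S\dir]\subseteq Y.
\]
Adding $C$ and using Proposition~\ref{p_std}(ii), we arrive at \eqref{eq_inf}.
\end{proof}

By Proposition~\ref{p_std}(i), the single subproblem $(\Id,C)$ resolves all $C$-minimal faces. This choice recovers the reduction of \cite[Theorem 2.7]{Loehne14}, with the minimality test of \cite[Theorem 5]{LW16}. It also shows that $v$ is finite if $M\neq\emptyset$.

To find smaller subproblems, we perturb the columns of $Z$. A matrix $W\in\R^{q\times r}$ is called {\em admissible} if
\begin{enumerate}[(W1)]
\item all columns of $W$ belong to $C^\#$,
\item every $C$-minimal face is contained in $Y(W\lambda)$ for some $\lambda>0$,
\item for every $C$-minimal face $F$ and every nonempty $J\subseteq[r]$, the restriction of $W_J^T$ to $V(F)$ has rank $\min\{|J|,\dim F\}$.
\end{enumerate}
Such a matrix can be written down without knowing any face. The leading-term argument in the next proof is of the kind used for rank extractors \cite{GR08}.

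\begin{proposition}\label{p_adm}
An admissible matrix exists. For rational data of size $\ell$, one can be computed from $Z$ and $\ell$ in time $\poly(\ell)$.
\end{proposition}
\begin{proof}
Let $g_1,\dots,g_r$ be the Lagrange interpolation polynomials for the nodes $1,\dots,r$, and let $R(s)$ be the matrix with entries $R(s)_{ij}=g_i(js)$. Thus $R(1)=\Id$. For $\delta>0$ define
\[
T(s):=(\Id+\delta\one\one^T)R(s),\qquad W(s):=ZT(s).
\]
For each of the finitely many $C$-minimal faces $F$, fix $\lambda^F\geq\one$ with $F\subseteq Y(Z\lambda^F)$. Let $\beta\geq1$ bound all entries of these vectors, and put $\delta:=1/(8r\beta)$. Suppose that
\begin{equation}\label{eq_close}
\|T(s)-T(1)\|\leq\delta/2
\end{equation}
in the row-sum norm. Then $T(s)$ has positive entries, which gives (W1) for $W(s)$. Moreover, $\|T(s)-\Id\|\leq1/(4\beta)$, and so $\|T(s)^{-1}-\Id\|\leq1/(2\beta)$. Hence $T(s)^{-1}\lambda^F\geq\frac12\one$, which gives (W2).

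We turn to (W3). Assign to $y\in\R^q$ the polynomial
\[
f_y(\tau):=y^TZ(\Id+\delta\one\one^T)\,(g_1(\tau),\dots,g_r(\tau))^T.
\]
The linear map $y\mapsto f_y$ is injective, since $Z$ has rank $q$. The $j$-th entry of $W(s)^Ty$ is $f_y(js)$. For each $C$-minimal face $F$ fix a basis $y^1,y^2,\dots$ of $V(F)$. Condition (W3) holds as soon as
\begin{equation}\label{eq_det}
\det\big(f_{y^i}(js)\big)_{i\in[h],\,j\in J}\neq0
\end{equation}
for all $F$, all $1\leq h\leq\dim F$ and all $J$ with $|J|=h$.

The determinant in \eqref{eq_det} is a nonzero polynomial in $s$. Indeed, invertible row operations turn $f_{y^1},\dots,f_{y^h}$ into monic polynomials of distinct degrees $d_1,\dots,d_h$. The coefficient of $s^{d_1+\dots+d_h}$ is then $\det(j^{d_i})_{i\in[h],\,j\in J}$. It does not vanish, because by Descartes' rule of signs a nonzero polynomial with at most $h$ terms has fewer than $h$ positive roots. Consequently, $W(1+\varepsilon)$ is admissible for all sufficiently small $\varepsilon>0$.

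Now let the data be rational. A polyhedron in $\R^d$ defined by any number of inequalities, each of size at most $\phi$, is generated by points and directions of size $\poly(d,\phi)$ \cite[Theorem 10.2]{Schrijver86}. So $Y$ and its faces have generators of size $\poly(\ell)$, and the bases of the spaces $V(F)$ can be chosen of this size. The conditions $\lambda\geq\one$ and $F\subseteq Y(Z\lambda)$ form a system of linear inequalities, each of size $\poly(\ell)$. By the same theorem we may take $\beta=2^{\poly(\ell)}$. The entries of $T(1+\varepsilon)$ and the determinants in \eqref{eq_det} are now polynomials in $\varepsilon$ of degree at most $r^2$ with coefficients of size $\poly(\ell)$. By Cauchy's root bound, there is a fixed polynomial $\pi$ such that $s=1+2^{-\pi(\ell)}$ satisfies both \eqref{eq_close} and \eqref{eq_det}.
\end{proof}

From now on $W$ is admissible. By (W1), every nonempty $J\subseteq[r]$ defines a subproblem $(W_J^T,\R^J_+)$. Its cone is
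\begin{equation}\label{eq_KJ}
K_J:=\cb{(y,t)\in\R^J\times\R:\ \exists x:\ Ax\geq tb,\ t\geq0,\ y\geq W_J^TPx}.
\end{equation}
For $\lambda\in\R^r_+\smz$ we abbreviate $F(\lambda):=Y(W\lambda)$. Again by (W1), this set is empty or a $C$-minimal face. To a $C$-minimal face $F$ we attach the polytope
\[
\Lambda(F):=\cb{\lambda\in\R^r_+:\ \one^T\lambda=1,\ F\subseteq F(\lambda)}.
\]
By (W2), it contains a vector $\lambda>0$. The next proposition ties the support of a weight vector to the dimension of the face it exposes.

\begin{proposition}\label{p_key}
Let $\lambda\in\R^r_+\smz$ with $F(\lambda)\neq\emptyset$, and let $I:=I(\lambda)$.
\begin{enumerate}[(i)]
\item The map $W_I^T$ is injective on $V(F(\lambda))$, and $\dim F(\lambda)\leq|I|-1$.
\item For every $J$ with $I\subseteq J\subseteq[r]$ there is $\lambda'\geq0$ with $I(\lambda')=J$ and $F(\lambda')=F(\lambda)$.
\item If $\lambda$ lies in a $d$-dimensional face of some $\Lambda(F)$, then $\dim F(\lambda)\geq|I|-1-d$.
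\end{enumerate}
\end{proposition}
\begin{proof}
Write $V:=V(F(\lambda))$.

(i) Since $W\lambda\in V^\perp$, the space $W_I^T[V]$ is orthogonal to $(\lambda_i)_{i\in I}\neq0$. So the rank in (W3) is smaller than $|I|$, and hence it equals $\dim V$.

(ii) By (i), the columns of $W_I$ span the space of linear functionals on $V$. Hence there is $\mu\in\R^r$ with $W\mu\in V^\perp$, $\mu_j=1$ for $j\in J\setminus I$ and $\mu_j=0$ for $j\notin J$. By Proposition~\ref{p_std}(iii), we can take $\lambda'=\lambda+\theta\mu$ with small $\theta>0$.

(iii) The vectors $\mu$ with $I(\mu)\subseteq I$, $\one^T\mu=0$ and $W\mu\in V^\perp$ form a space of dimension at least $|I|-1-\dim V$. For each of them, Proposition~\ref{p_std}(iii) gives $\lambda\pm\theta\mu\in\Lambda(F)$ for small $\theta>0$. Both points then lie in every face of $\Lambda(F)$ that contains $\lambda$. Thus $d\geq|I|-1-\dim V$.
\end{proof}

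In particular, (i) and (W2) imply $k+1\leq r$.

The following example shows what the perturbation does. Let $P=Z=\Id$ and
\[
S=\cb{x\in\R^3_+:\ x_i+x_j\geq2\text{ for all } i\neq j}.
\]
The set $M$ consists of the three segments that join $(1,1,1)$ to $(0,2,2)$, $(2,0,2)$ and $(2,2,0)$. Thus $k=1$, and every solution contains these four points. If one objective is deleted, the upper image has only the vertices $(0,2)$ and $(2,0)$. So all three problems with two of the original objectives can be solved without finding $(1,1,1)$. The matrix $W=2\,\Id+\one\one^T$ is admissible: up to symmetry, (W2) holds with $\lambda=(6,1,1)^T$, and (W3) holds because $W^T(-1,1,1)^T=(-1,3,3)^T$. For $J=\{1,2\}$ and for $J=\{1,3\}$, the upper image of the subproblem has the vertices $(4,8)$, $(5,5)$ and $(8,4)$. Together, their preimages are the four points required.

We can now state the main result.

\begin{theorem}\label{th_main}
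Let $M\neq\emptyset$, $k=\dim M$, and let $W$ be admissible. Let $\J$ be the family of the $\binom{r-1}{k}$ sets $J\subseteq[r]$ with $1\in J$ and $|J|=k+1$, so that $K_J\subseteq\R^{k+2}$. More generally, $\J$ may be any family of nonempty subsets of $[r]$ such that each of these sets is contained in a member of $\J$. For each $J\in\J$ take an arbitrary solution of the cone projection problem \eqref{eq_KJ}, and define $S\poi$ and $S\dir$ by \eqref{eq_sol}. Then the following holds.
\begin{enumerate}[(i)]
\item The pair $(S\poi,S\dir)$ is a solution to \eqref{VLP}.
\item For every nonempty $J\subseteq[r]$, the cone $K_J$ is generated by at most $v+|J|$ vectors.
\item A point $x\in S$ is a minimizer for \eqref{VLP} if and only if it is a minimizer for one of the subproblems $(W_J^T,\R^J_+)$, $J\in\J$.
\end{enumerate}
If $M=\emptyset$, then \eqref{VLP} has no solution, and $S\poi$ is empty for every family $\J$.
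\end{theorem}
\begin{proof}
(i) Let $F$ be a $C$-minimal face. As $\Lambda(F)$ contains a positive vector, it has a vertex $\lambda$ with $\lambda_1>0$. Proposition~\ref{p_key}(iii) with $d=0$ yields
\[
|I(\lambda)|\leq\dim F(\lambda)+1\leq k+1.
\]
Hence $I(\lambda)\subseteq J$ for some $J\in\J$. By Proposition~\ref{p_key}(ii), there is $\lambda'\geq0$ with support $J$ and $F(\lambda')=F(\lambda)\supseteq F$. By Proposition~\ref{p_key}(i), the map $W_J^T$ is injective on $F(\lambda')$. So $(W_J^T,\R^J_+)$ resolves $F$, and Proposition~\ref{p_lift} applies.

(ii) Take a solution to \eqref{VLP} with $v$ elements. Let $K'$ be the cone generated by $(W_J^TPx,1)$ for its points, $(W_J^TPx,0)$ for its directions, and the $|J|$ unit vectors of $\R^J\times\{0\}$. From \eqref{eq_inf} and $W_J^T[C]\subseteq\R^J_+$ we see that the section of $K'$ at $t=1$ is $W_J^T[Y]+\R^J_+$. Therefore $K'=K_J$.

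(iii) A minimizer for a subproblem is one for \eqref{VLP}, because $W_J^T[C\smz]\subseteq\R^J_+\smz$. Conversely, let $Px$ belong to a $C$-minimal face $F$, and choose $J$ and $\lambda'$ as in (i). Then $x$ minimizes a weighted sum, with positive weights, of the objectives $W_J^TPx$. So it is a minimizer for this subproblem.

The last statement follows from the first claim of Proposition~\ref{p_lift}.
\end{proof}

Larger sets $J$ allow us to trade dimension against the number of projections.

\begin{corollary}\label{c_trade}
Let $k\geq1$ and $k+1\leq p\leq r$. Then Theorem~\ref{th_main} applies to a family of at most $(11r/p)^k$ subproblems, each with at most $p$ objectives.
\end{corollary}
\begin{proof}
Put $s:=\lfloor(p-1)/k\rfloor\geq1$. Then $2sk\geq(s+1)k\geq p$. Split $\{2,\dots,r\}$ into $h:=\lceil(r-1)/s\rceil$ blocks of size at most $s$, so that $k\leq h\leq2r/s\leq4kr/p$. Let $\J$ consist of the unions of $\{1\}$ with $k$ blocks. This family has the required covering property, and $|\J|=\binom hk\leq(\mathrm{e}h/k)^k\leq(11r/p)^k$.
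\end{proof}

In \cite{Loehne14}, the geometric dual of \eqref{VLP} is solved by computing the polar of $K:=K(\Id,C)$. This cone decomposes as well, and here no perturbation is needed. Let $\tilde K_J:=K(Z_J^T,\R^J_+)$. The proof of Theorem~\ref{th_main}(ii) shows that $\tilde K_J$, too, is generated by at most $v+|J|$ vectors.

\begin{theorem}\label{th_dual}
If $M\neq\emptyset$, then
\[
K^\circ=\sum_{J\subseteq[r],\ |J|=k+1}\cb{(Z_J\lambda,s):\ (\lambda,s)\in\tilde K_J^\circ}.
\]
Thus generators of the cones $\tilde K_J^\circ\subseteq\R^{k+2}$ provide generators of $K^\circ$.
\end{theorem}
\begin{proof}
The polyhedron $Q:=Z^T[Y]+\R^r_+$ has dimension $r$, and $Q=Z^T[M]+\R^r_+$ by Proposition~\ref{p_std}(ii). Let $\lambda\geq0$ be an inner normal of a facet of $Q$. If a point $Z^Ty+d$ with $y\in M$ and $d\geq0$ lies in this facet, then $d$ vanishes on $I(\lambda)$. Comparing dimensions, we get $r-1\leq k+r-|I(\lambda)|$, that is, $|I(\lambda)|\leq k+1$.

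Hence a vector belongs to $Q$ if and only if each of its restrictions to $k+1$ coordinates belongs to the corresponding projection of $Q$. Furthermore, $y\in\P$ if and only if $Z^Ty\in Q$. It follows that
\[
K=\cb{(y,t):\ (Z_J^Ty,t)\in\tilde K_J\text{ for all } J \text{ with } |J|=k+1},
\]
since both cones have the section $\P$ at $t=1$. All cones involved are polyhedral, so the claim follows by taking polars.
\end{proof}

\section{Consequences for the complexity of linear vector optimization}

Theorem~\ref{th_main} requires an upper bound on $k$. We first show that $k$ can be read off from the cones $K_J$. Call a nonempty set $J\subseteq[r]$ {\em full} if there is $\lambda\geq0$ with $I(\lambda)=J$ and $\dim F(\lambda)=|J|-1$. A vector $\lambda\geq0$ with support $J$ exposes the face $W_J^T[F(\lambda)]$ of $W_J^T[Y]+\R^J_+$. By Proposition~\ref{p_key}(i), this face has the same dimension as $F(\lambda)$. Hence $J$ is full if and only if $K_J$ has a facet whose inner normal is positive in all coordinates of $\R^J$.

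In unbounded problems it can happen that no small set is full. However, the sizes of full sets have no gaps.

\begin{proposition}\label{p_int}
If $M\neq\emptyset$, the cardinalities of the full sets form an interval of integers whose largest element is $k+1$.
\end{proposition}
\begin{proof}
The full sets are exactly the supports of the vertices of the polytopes $\Lambda(F)$. Indeed, the support of a vertex is full by Proposition~\ref{p_key}(i) and (iii). Conversely, let $\lambda$ show that $J$ is full. The face $\{\mu\in\Lambda(F(\lambda)):\ I(\mu)\subseteq J\}$ is nonempty, so it has a vertex $\mu$. Since $|I(\mu)|\geq\dim F(\mu)+1\geq|J|$, we have $I(\mu)=J$.

A full set has at most $k+1$ elements. If $\dim F=k$, then by Proposition~\ref{p_key}(i) the support of a vertex of $\Lambda(F)$ attains this bound.

Let $\lambda',\lambda''$ be adjacent vertices of some $\Lambda(F)$, and let $\lambda$ be their midpoint. As $F(\lambda')$ and $F(\lambda'')$ have a common point, $F(\lambda)=F(\lambda')\cap F(\lambda'')$. Proposition~\ref{p_key}(i) and (iii) give
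\[
|I(\lambda)|\geq|I(\lambda')|\geq\dim F(\lambda')+1\geq\dim F(\lambda)+1\geq|I(\lambda)|-1,
\]
and the same holds for $\lambda''$. So the support size changes by at most one along an edge.

It remains to show that the union of the graphs of the polytopes $\Lambda(F)$ is connected. Suppose that $\lambda\in\Lambda(F)\cap\Lambda(F')$. Choose $y\in F$ and $z\in\ri F(\lambda)$. The inequality $(W\mu)^T(z-y)\geq0$ is valid for $\mu\in\Lambda(F)$, with equality exactly on $\Lambda(F(\lambda))$. Thus $\Lambda(F(\lambda))$ is a face of $\Lambda(F)$, and likewise of $\Lambda(F')$. So two of the polytopes share a vertex whenever they meet. Finally, their union is the set of all $\lambda\geq0$ with $\one^T\lambda=1$ for which $W\lambda$ is bounded below on $Y$. This set is convex and hence connected, which completes the proof.
\end{proof}

For the rest of this section the data are rational. The individual projections are computed by passing to a bounded base, as in \cite[Section 3]{Loehne14}, and applying the convex hull method of \cite{LL92}. We include the argument to record the running time.

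\begin{proposition}\label{p_proj}
Let the data of \eqref{P} have size $\ell$, and let $K\subseteq\R^p$ be full-dimensional and generated by $N$ vectors. Without knowing $N$, one can compute the facets of $K$ and a solution to \eqref{P} with at most $N+2p$ elements, each of size $\poly(\ell)$, in time $f_0(p)\,N^{p/2}(N+\ell)^{c_0}$. Here $f_0$ depends on $p$ only and $c_0$ is an absolute constant.
\end{proposition}
\begin{proof}
Let $Q:=\{u\geq0:\ G^Tu=0\}$. With one linear program per coordinate we find the coordinates that vanish on $Q$, and thereby $\Span Q$ and a point $u\in\ri Q$. By Farkas's lemma, $H^T[Q]=-K^\circ$. So we obtain the lineality space $L=(H^T[\Span Q])^\perp$ of $K$ and the vector $\eta:=H^Tu\in\ri(-K^\circ)$. The set
\[
B:=\{y\in K\cap L^\perp:\ \eta^Ty=1\}
\]
is a possibly empty polytope with at most $N$ vertices, and $K=L+\cone B$. It is the projection of a polyhedron with a description of size $\poly(\ell)$. Hence its vertices have size $\poly(\ell)$, and a vertex minimizing a given linear function is found by lexicographic linear programming.

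If $B\neq\emptyset$, start with a set $E$ containing one vertex. Compute inequalities describing $\conv E$, including its affine hull, and test each of them on $B$. If one is violated, add a violating vertex to $E$ and repeat. After at most $N$ rounds, $\conv E=B$. In fixed dimension $d\leq p-1$, the beneath-beyond method \cite[Section 8.4]{Edelsbrunner87} computes the convex hull of $N$ points in $O(N\log N+N^{\lfloor(d+1)/2\rfloor})$ steps, which involve only determinants of order at most $d+1$. This also bounds the number of inequalities per round.

The set $E$ and a basis of $L$, taken with both signs, generate $K$. One linear program per generator supplies its $x$-component. The facets of $K$ follow from those of $B$ by linear algebra.
\end{proof}

This leads to the following algorithm.
\begin{enumerate}[(i)]
\item Test whether there are $u\geq0$ and $\lambda\geq\one$ with $A^Tu=P^TZ\lambda$. If not, report that \eqref{VLP} has no solution.
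\item Compute an admissible matrix $W$.
\item For $p=1,2,\dots,r$, compute $K_J$ for all $J$ with $|J|=p$, and record whether one of these sets is full. Leave the loop as soon as a size without a full set follows a size with a full set.
\item Let $k+1$ be the largest size of a full set found. Return the sets \eqref{eq_sol} obtained from the cones $K_J$ with $1\in J$ and $|J|=k+1$.
\end{enumerate}

\begin{theorem}\label{th_alg}
For rational data of size $\ell$, the algorithm decides in time $\poly(\ell)$ whether \eqref{VLP} has a solution. If so, it computes one in time
\[
f(k)\;r^k\,v^{k/2}\,(v+\ell)^c,
\]
where $f$ depends on $k$ only and $c$ is an absolute constant.
\end{theorem}
\begin{proof}
By linear programming duality and Proposition~\ref{p_std}(i), the test in step (i) succeeds if and only if $M\neq\emptyset$. Step (ii) takes polynomial time by Proposition~\ref{p_adm}. By Proposition~\ref{p_int}, step (iii) only reaches sizes $p\leq k+2$, and step (iv) uses the correct value of $k$. So the output is a solution by Theorem~\ref{th_main}(i).

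At most $(k+2)r^{k+2}$ cones are computed. Each of them is full-dimensional in a space of dimension at most $k+3$ and has data of size $\poly(\ell)$. By Theorem~\ref{th_main}(ii), each is generated by at most $v+k+2\leq(k+3)v$ vectors. The minimality test for a generator $(y,t)$ is one linear program, namely to maximize $\one^Td$ subject to $d\geq0$ and $(y-d,t)\in K_J$. The bound now follows from Proposition~\ref{p_proj} and $r\leq\ell$.
\end{proof}

Compared with the result of \cite{BM15}, Theorem~\ref{th_alg} extends the range of output-polynomial methods in two ways.
\begin{itemize}
\item The number of objectives is part of the input. No convex hull is computed in dimension larger than $k+2$.
\item The ordering cone may be any pointed polyhedral cone, and its extreme rays are never listed. The objectives may be unbounded and the upper image may contain lines.
\end{itemize}

\section{Optimality of the reduction}\label{sec_low}

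We first consider all reductions that keep the feasible set. A {\em $p$-cover} of \eqref{VLP} is a family of linear vector optimization problems over $S$, each with at most $p$ objectives and an arbitrary pointed polyhedral ordering cone, with the following property: a point is a minimizer for \eqref{VLP} if and only if it is a minimizer for a member of the family. The members may depend on the instance in any way. By Theorem~\ref{th_main}(iii) and Corollary~\ref{c_trade}, there is a $p$-cover with at most $(11r/p)^k$ members whenever $2\leq k+1\leq p\leq r$. This bound is sharp up to a factor depending on $k$, and for $p\leq k$ there is no bound in terms of $r$ and $k$ at all.

\begin{theorem}\label{th_low}
Let $k\geq1$.
\begin{enumerate}[(i)]
\item For every $s\geq2$ there is a problem with $q=r=ks$ and $\dim M=k$ such that, for all $p$, every $p$-cover has at least $(r/(kp))^k$ members.
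\item For every $m\geq1$ there is a problem with $q=r=k+1$, $\dim M=k$ and $m$ constraints such that every $k$-cover has at least $m/k$ members.
\end{enumerate}
\end{theorem}
\begin{proof}
In both constructions $P=Z=\Id$ and $Y=S=S+\R^q_+$. Let $y$ be a minimizer for a member of a cover, and let $U$ be the objective matrix of this member. By Proposition~\ref{p_std}(i), applied to the member, there is $w$ in the row space of $U$ such that $y\in Y(w)$ and all points of $Y(w)$ are minimizers for the member. Hence $Y(w)\subseteq M$. This forces $w>0$: a negative entry would make $w$ unbounded below on $Y$, and if $w_j=0$, we could increase $y_j$ without leaving $Y(w)$.

(i) Let $y^i\in\R^s$ have the entry $-1$ at position $i$ and the entry $2$ elsewhere. Put
\[
S_0:=\conv\{0,y^1,\dots,y^s\}+\R^s_+,\qquad S:=S_0\times\dots\times S_0\quad(k\text{ factors}).
\]
For $u\in\R^s$ with $u>0$, the inequality $u^Ty^i\leq0$ means
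\begin{equation}\label{eq_dom}
u_i\geq2\sum_{j\neq i}u_j.
\end{equation}
A given $u>0$ satisfies \eqref{eq_dom} for at most one $i$, and for each $i$ equality is possible. So the minimal points of $S_0$ form the union of the segments $[0,y^i]$. The set $M$ is the $k$-fold product of this union. It has dimension $k$ and contains the $s^k$ points $(y^{i_1},\dots,y^{i_k})$.

If such a point is a minimizer for the member $U$, then the $h$-th block of the corresponding vector $w>0$ satisfies \eqref{eq_dom} with $i=i_h$. Positive vectors that satisfy \eqref{eq_dom} for distinct indices are linearly independent, by strict diagonal dominance. The projection of the row space of $U$ to the $h$-th block has dimension at most $p$, so at most $p$ values of $i_h$ can occur. Thus one member accounts for at most $p^k$ of the $s^k$ points.

(ii) For $\sigma\in[m]$ let $a(\sigma):=(\sigma^2,\sigma^4,\dots,\sigma^{2q})^T$, and put
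\[
S:=\cb{y\in\R^q:\ a(\sigma)^Ty\geq q\,\sigma^{q+1}\text{ for all }\sigma\in[m]}.
\]
For $\tau\in[m]$ define $y(\tau)$ by $y(\tau)_i:=\tau^{q+1-2i}$. By the inequality of arithmetic and geometric means,
\[
a(\sigma)^Ty(\tau)=\tau^{q+1}\sum_{i=1}^q(\sigma/\tau)^{2i}\geq q\,\sigma^{q+1},
\]
with equality exactly for $\sigma=\tau$. So $y(\tau)$ lies in the relative interior of a facet with normal $a(\tau)>0$. Hence $y(\tau)\in M$ and $\dim M=q-1=k$. If $y(\tau)$ is a minimizer for the member $U$, then the corresponding $w$ is a positive multiple of $a(\tau)$. Any $q$ of the vectors $a(\tau)$ are linearly independent, so a row space of dimension at most $k$ contains at most $k$ of them.
\end{proof}

Finally we drop all restrictions on the method. The Strong Exponential Time Hypothesis (SETH), which originates in \cite{IP01}, states that for every $\varepsilon>0$ there is $d$ such that satisfiability of $d$-CNF formulas in $\nu$ variables cannot be decided in time $O(2^{(1-\varepsilon)\nu})$. We use the familiar device of splitting the variables into groups, compare \cite{PW10}.

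\begin{theorem}\label{th_seth}
Assume SETH, and let $k\geq2$ and $\gamma>0$. No algorithm that solves all rational problems \eqref{VLP} with $Z=\Id$ runs in time $O(r^{k+1-\gamma})$ on the instances where $m,n\leq3r$, all data are integers of absolute value at most $k$, and $M$ is a $k$-dimensional simplex.
\end{theorem}
\begin{proof}
We may assume $\gamma<1$. Take a $d$-CNF formula in $\nu$ variables, where $\nu$ is a multiple of $k+1$. It has $O(\nu^d)$ distinct clauses. Split the variables into $k+1$ groups of equal size, and let $N_i$ be the set of truth assignments of the $i$-th group. The objectives are indexed by the disjoint union $N$ of these sets, so $q=r=(k+1)2^{\nu/(k+1)}$. For a clause $c$, let $B_c\subseteq N$ consist of the partial assignments that make no literal of $c$ true.

We use nonnegative variables $\xi\in\R^N$, $\alpha\in\R^{k+1}$, $\tau\in\R$ and the constraints
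\[
\one^T\alpha+\tau=1,\qquad \xi_u\leq\tau\quad(u\in N),\qquad \sum_{u\in B_c}\xi_u\leq k\tau\quad(c\text{ a clause}).
\]
The objective with index $u\in N_i$ is $y_u:=\alpha_i+\tau-\xi_u\geq0$. The feasible set is nonempty and bounded, and $m,n\leq3r$ for large $\nu$. The instance can be written down in time $r^{2+o(1)}$. Let $\chi^i\in\R^N$ be the indicator vector of $N_i$, and put
\[
Q:=\conv\{\chi^1,\dots,\chi^{k+1}\}+\R^N_+=\Big\{y\geq0:\ \sum_{i=1}^{k+1}\min_{u\in N_i}y_u\geq1\Big\}.
\]
Taking $\tau=0$ shows that $Q\subseteq\P$.

Suppose that the formula is unsatisfiable. For every choice of $u_i\in N_i$, $i\in[k+1]$, there is a clause $c$ with $u_1,\dots,u_{k+1}\in B_c$. Hence every feasible point satisfies
\[
\sum_{i=1}^{k+1}y_{u_i}\geq\one^T\alpha+(k+1)\tau-k\tau=1.
\]
Thus $\P=Q$. The vectors $\chi^i$ are linearly independent and have the same coordinate sum, so $M=\conv\{\chi^1,\dots,\chi^{k+1}\}$ is a $k$-dimensional simplex.

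Suppose that $(u_1,\dots,u_{k+1})$ is a satisfying assignment. Let $\alpha=0$, $\tau=1$, and let $\xi$ be the indicator vector of $\{u_1,\dots,u_{k+1}\}$. This point is feasible, and $y_{u_i}=0$ for all $i$. Thus $\P\neq Q$. Since $S$ is bounded, every solution contains a point whose image lies outside $Q$.

Now run the supposed algorithm for the $O(r^{k+1-\gamma})$ steps that suffice in the unsatisfiable case. If it has not stopped, the formula is satisfiable. Otherwise, the formula is satisfiable if and only if some output point has $\sum_i(\alpha_i+\tau-\max_{u\in N_i}\xi_u)<1$. This can be checked in time almost linear in the length of the output. For every $d$, we have decided satisfiability in time $2^{(1-\gamma/(k+1)+o(1))\nu}$, contrary to SETH.
\end{proof}

The instances of Theorem~\ref{th_seth} have $v\leq k+1$, by Proposition~\ref{p_std}(ii), and size $O(r^2)$ for fixed $k$. Theorem~\ref{th_alg} solves them in time $O(r^{k+2c})$. Under SETH, its exponent of $r$ is therefore optimal up to an additive constant that does not depend on $k$. We make no such claim for the factor $v^{k/2}$.

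\end{document}
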